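# Asymptotically sharp short Khinchin inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n<N\le 2n$ and $\delta=(N-n)/n$. We consider the largest $\alpha$ for which some $N$ vectors $a_i\in\{-1,1\}^n$ satisfy $\frac1N\sum_i|\langle a_i,x\rangle|\ge\alpha\|x\|_2$ for all $x\in\mathbb R^n$. We show that $\alpha$ is always of order $n^{-1/2}+\sqrt{\delta/\log(2/\delta)}$. If $\delta\to0$ and $\log(1/\delta)=o(\log n)$, then $\alpha=(1+o(1))\sqrt{\delta/(2\log(1/\delta))}$. Both upper bounds hold for arbitrary real vectors of length at most $\sqrt n$. The lower bounds are attained by well conditioned sign matrices. When $\delta$ is small and $N-n$ is large, the same construction gives, for every symmetric convex body, a sign embedding satisfying Gordon's form of the low $M^*$ estimate.

## Résumé

**Inégalités de Khintchine courtes asymptotiquement optimales.** Pour $n<N=(1+\delta)n\le2n$, nous déterminons l'ordre de la meilleure constante de minoration dans l'inégalité de Khintchine à $N$ vecteurs de signes de $\mathbb R^n$. Nous en donnons un équivalent lorsque $\delta\to0$ et $\log(1/\delta)=o(\log n)$.

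## Version française abrégée

Notons $\alpha(n,N)$ le maximum de $\min_{\|x\|_2=1}N^{-1}\|Ax\|_1$ sur les matrices $A$ de taille $N\times n$ à coefficients $\pm1$. Des signes indépendants fournissent la minoration $c\delta^2$ [17], mais ne peuvent pas atteindre l'ordre optimal.

**Théorème 0.1.** *Pour $n<N\le2n$, la quantité $\alpha(n,N)$ est de l'ordre de $n^{-1/2}+\sqrt{\delta/\log(2/\delta)}$. Si $\delta\to0$ et $\log(1/\delta)=o(\log n)$, alors $\alpha(n,N)\sim\sqrt{\delta/(2\log(1/\delta))}$.*

La minoration s'obtient en ajoutant à une matrice proche d'une matrice de Hadamard partielle une perturbation gaussienne de petit rang, puis en arrondissant les coefficients. La majoration asymptotique repose sur un problème variationnel faisant intervenir la fonction isopérimétrique gaussienne.

## 1. Introduction

Let $n<N\le2n$, and put $k=N-n$ and $\delta=k/n$. A *sign matrix* is a matrix with entries $\pm1$. Khinchin's inequality compares $\|x\|_2$ with the average of $|\langle a,x\rangle|$ over all $2^n$ sign vectors $a$. In a *short* Khinchin inequality only $N$ sign vectors are allowed. The best lower constant is then
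$$\alpha(n,N)=\max_A\ \min_{x\in S^{n-1}}\frac1N\|Ax\|_1,$$
where $A$ runs over the $N\times n$ sign matrices.

Schechtman [19] showed that a number of sign vectors proportional to $n$ gives a constant independent of $n$. By the work of Johnson and Schechtman [11], see also [20], any fixed $\delta>0$ suffices. Litvak, Pajor, Rudelson, Tomczak-Jaegermann and Vershynin [15] proved this for matrices with independent entries. Their bound is exponentially small in $1/\delta$. It was improved to $c\delta^{5/2}/\log(1/\delta)$ by Artstein-Avidan, Friedland, Milman and Sodin [2], and to $c\delta^2$ by Rudelson [17]. The last estimate appears to be the best published one that does not depend on $n$; see the survey [18].

The two natural constructions both have limitations. For independent entries and fixed $\delta$, the Bai–Yin theorem [3] shows that the smallest singular value is asymptotically at most $\delta\sqrt N/2$. Such matrices cannot give more than $\delta/2$. Columns of a Hadamard matrix have perfect singular values. The selection theorem of Guédon, Mendelson, Pajor and Tomczak-Jaegermann [10] applies to them, but it loses a factor that grows with $n$. For the Walsh matrix such a loss is unavoidable, by an observation of Bourgain presented in [10].

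In this Note we find the order of $\alpha(n,N)$ in all dimensions. We also find its exact asymptotics when $\delta$ tends to $0$ more slowly than every negative power of $n$. Below, $c,C$ are positive absolute constants, and subscripts indicate dependence on parameters.

**Theorem 1.1.** *Let $n<N\le2n$ and $\delta=(N-n)/n$.*

(i) *We have*
$$c\Big(\frac1{\sqrt n}+\sqrt{\frac{\delta}{\log(2/\delta)}}\Big)\le\alpha(n,N)\le C\Big(\frac1{\sqrt n}+\sqrt{\frac{\delta}{\log(2/\delta)}}\Big).$$

(ii) *If $\delta\to0$ and $\log(1/\delta)=o(\log n)$, then*
$$\alpha(n,N)=(1+o(1))\sqrt{\frac{\delta}{2\log(1/\delta)}}.$$

*Both upper bounds remain true if $A$ runs over all real matrices whose rows have Euclidean norm at most $\sqrt n$.*

Part (ii) includes the classical setting, in which first $n\to\infty$ and then $\delta\to0$. In the range of (ii), sign vectors are asymptotically as good as arbitrary vectors of the same length. Outside this range we determine $\alpha(n,N)$ only up to an absolute factor.

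The lower bounds come from the next theorem, whose second part applies to every norm. For a bounded set $T$, let $w(T)=\mathbb E\sup_{y\in T}\langle g,y\rangle$, where $g$ is a standard Gaussian vector. We write $\|\cdot\|_K$ for the norm with unit ball $K$.

**Theorem 1.2.** *For every $\varepsilon\in(0,1)$ there are $\delta_0\in(0,1/2]$, $k_0$ and $C_0$ such that the following holds whenever $0<\delta\le\delta_0$.*

(a) *There is an $N\times n$ sign matrix $A$, with all singular values in $[(1-\varepsilon)\sqrt N,\,2\sqrt N]$, such that*
$$(1-\varepsilon)\sqrt{\frac{\delta}{2\log(1/\delta)}}\;\|x\|_2\le\frac1N\|Ax\|_1\le(1+\varepsilon)\|x\|_2\qquad(x\in\mathbb R^n).$$

(b) *Assume also that $k\ge k_0$. For every origin-symmetric convex body $K\subset\mathbb R^N$ there is an $N\times n$ sign matrix $A$, with all singular values in $[(1-\varepsilon)\sqrt N,\,C_0\sqrt N]$, such that*
$$\|Ax\|_K\ge(1-\varepsilon)\frac{\sqrt{kN}}{w(K)}\,\|x\|_2\qquad(x\in\mathbb R^n).$$

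The upper constant in (a) is also asymptotically optimal. Indeed, every sign matrix satisfies
$$\max_{x\in S^{n-1}}\|Ax\|_1=\max_{u\in\{-1,1\}^N}\|A^Tu\|_2\ge\sqrt{Nn}.$$
When $A/\sqrt N$ is a Haar distributed isometric embedding, the inequality in (b) is Gordon's form [9] of Milman's low $M^*$ estimate.

## 2. Kashin's subspaces and Kashin's representations

Kashin [12] discovered that $\ell_1^N$ has nearly Euclidean subspaces of any proportional dimension. Garnaev and Gluskin [8] found the best possible order of their distortion. Theorem 1.2 shows that this order is attained, in every dimension, by a subspace with a well conditioned basis of sign vectors.

**Corollary 2.1.** *For all $n<N\le2n$ there is an $N\times n$ sign matrix $A$, with all singular values in $[c\sqrt N,C\sqrt N]$, which attains the lower bound in Theorem 1.1(i). In particular,*
$$\|y\|_1\le\sqrt N\|y\|_2\le C\sqrt{\frac{\log(2/\delta)}{\delta}}\;\|y\|_1\qquad(y\in A\mathbb R^n).$$

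*Proof.* Take $\varepsilon=1/2$ in Theorem 1.2(a). If $\delta\le\delta_0$, use the matrix given there. If $\delta>\delta_0$ and $n\ge1/\delta_0$, use the matrix with $n+\lfloor\delta_0n\rfloor$ rows and repeat some rows once. If $n<1/\delta_0$, do the same with any invertible $n\times n$ sign matrix. In all cases the term $n^{-1/2}$ comes from $\|Ax\|_1\ge\|Ax\|_2$. ∎

Let $a_1,\dots,a_N$ be the rows of $A$. By duality, $\frac1N\|Ax\|_1\ge\alpha\|x\|_2$ holds for all $x$ exactly when the zonotope $\frac1N\sum_i[-a_i,a_i]$ contains $\alpha B_2^n$. Expansions with uniformly small coefficients are known as Kashin's representations [16], and we obtain their optimal level.

**Corollary 2.2.** *Let $\delta\to0$. There are $a_1,\dots,a_N\in\{-1,1\}^n$ such that every $z\in\mathbb R^n$ can be written as*
$$z=\frac1N\sum_{i=1}^Nu_ia_i,\qquad\max_i|u_i|\le(1+o(1))\sqrt{\frac{2\log(1/\delta)}{\delta}}\;\|z\|_2.$$
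*If $\log(1/\delta)=o(\log n)$, no system of $N$ vectors of length at most $\sqrt n$ gives an asymptotically smaller bound.*

Theorem 1.2(b), applied to $K=B_p^N$, gives a short Khinchin inequality in $L_p$. Here we use $w(B_p^N)\le N^{1/q}(\mathbb E|g_1|^q)^{1/q}$, where $1/p+1/q=1$.

**Corollary 2.3.** *Let $1<p<2$, $\delta\to0$ and $k\to\infty$. There are $a_1,\dots,a_N\in\{-1,1\}^n$ such that*
$$\Big(\frac1N\sum_{i=1}^N|\langle a_i,x\rangle|^p\Big)^{1/p}\ge(1-o(1))\frac{\sqrt\delta}{(\mathbb E|g_1|^q)^{1/q}}\,\|x\|_2\qquad(x\in\mathbb R^n).$$

The argument of [17] rests on the structure of a vector minimizing $\|Ax\|_1$. For the upper bound in Theorem 1.1(ii) we also examine an extremal vector, for a different functional. We perturb it in the direction supplied by the following lemma.

**Lemma 2.4.** *Let $S$ be a finite set and let $F\subset\mathbb R^S$ be a subspace of codimension at most $l$. Let $0<\omega_i\le1$ for $i\in S$, and assume that $\Omega=\sum_i\omega_i>l$. Then there are $j\in S$ and $d\in F$ such that*
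$$d_j=1,\qquad\sum_{i\ne j}\frac{d_i^2}{\omega_i}\le\frac{l}{\Omega-l}.$$

*Proof.* Let $P$ be the orthogonal projection onto $\{(d_i/\sqrt{\omega_i})_i:d\in F\}$. Since $\sum_j(1-P_{jj})\le l$, some $j$ satisfies $1-P_{jj}\le l\omega_j/\Omega$. In particular $P_{jj}\ge1-l/\Omega$. Put $d_i=\sqrt{\omega_i/\omega_j}\,P_{ij}/P_{jj}$. Then $d\in F$ and $d_j=1$. As $\sum_iP_{ij}^2=P_{jj}$, the sum in question equals $(1-P_{jj})/(\omega_jP_{jj})$. ∎

## 3. Proof of Theorem 1.2

We start from a sign matrix $H$ with almost orthogonal columns. We tilt its range by a Gaussian operator with values in $(H\mathbb R^n)^\perp$, which changes each entry very little. Then we round the entries back to signs. Graphs of random operators were used to build Kashin subspaces in [20], and random changes of signs were used to build well conditioned matrices in [6]. The difficulty here is that the rounding error is too large to be handled by its operator norm alone.

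We use the following known facts. For matrices, $\|\cdot\|$ is the operator norm.

**(F1)** There are $r\times r$ sign matrices $V_r$ all of whose singular values are $(1+o(1))\sqrt r$ as $r\to\infty$. This is due to Alexeev, Jasper and Mixon [1]. Bounded condition numbers were obtained earlier by Dong and Rudelson [6].

**(F2)** Call a random matrix $W$ *$\psi$-subgaussian* if $\mathbb E\exp(\sum\theta_{ij}W_{ij})\le\exp(\psi^2\sum\theta_{ij}^2)$ for all real $\theta_{ij}$. If $M$ is a fixed matrix with $k$ rows and $T\subset\rho B_2^n$, then
$$\mathbb E\sup_{z\in T}\|MWz\|_2\le C\psi\|M\|\big(\rho\sqrt k+w(T)\big).$$
This is Chevet's inequality combined with Talagrand's comparison theorem [21, §§8.6–8.7].

**(F3)** If $\xi$ is a random sign with $|\mathbb E\xi|\ge1-\eta$, where $0<\eta\le1/2$, then $\xi-\mathbb E\xi$ is $C/\sqrt{\log(1/\eta)}$-subgaussian [13].

**(F4)** Let $X$ have independent centered entries and at most $N$ rows and columns. If the entries are identically distributed, then $\mathbb E\|X\|\le C\sqrt N(\mathbb EX_{11}^4)^{1/4}$ [14]. If they are bounded by $2$ and have variances at most $\sigma^2$, then $\mathbb E\|X\|\le C(\sigma\sqrt N+\sqrt{\log N})$ [4].

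We first construct a sign matrix whose range has a flat orthogonal complement.

**Lemma 3.1.** *Fix $m\ge1$ and let $r\to\infty$. There is an $r\times(r-m)$ sign matrix $R$ with all singular values $(1+o(1))\sqrt r$, and there is an $m\times r$ matrix $Z$, such that*
$$ZR=0,\qquad ZZ^T=\mathrm{Id},\qquad\max_i\|Ze_i\|_1\le C_m/\sqrt r.$$

*Proof.* Write $V_r=[S,S']$, where $S$ has $m$ columns, and put $X=(S^TS)^{-1}S^TS'$. By (F1), $\|X\|=o(1)$. The entries of $SX$ are at most $\sqrt m\|X\|$ in absolute value. Hence
$$R_0=\frac{S'-SX}{1+\sqrt m\|X\|}$$
satisfies $S^TR_0=0$ and $\|R_0-S'\|=o(\sqrt r)$, and its entries have absolute values in $[1-o(1),1]$.

We use dependent rounding [7]. Given $u_1,\dots,u_l\in[-1,1]$, it provides random signs $\xi_i$ with $\mathbb E\xi_i=u_i$, with $|\sum_i(\xi_i-u_i)|\le2$, and with
$$\mathbb P(\xi_i=b\text{ for all }i\in J)\le\prod_{i\in J}\mathbb P(\xi_i=b)$$
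for every $J$ and $b=\pm1$. Expanding the product gives $\mathbb E\prod e^{\theta_i\xi_i}\le\prod\mathbb Ee^{\theta_i\xi_i}$ whenever the $\theta_i$ have a common sign.

Divide the row indices into at most $2^m$ classes, on each of which the rows of $S$ coincide. Round $R_0$ in this way, independently in every class and every column, and call the result $R$. Separating the positive and negative $\theta_{ij}$ by the Cauchy–Schwarz inequality, we see from (F3) that $R-R_0$ is $o(1)$-subgaussian. By (F2), some outcome has $\|R-R_0\|=o(\sqrt r)$. Fix it. Then $R$ has the required singular values.

The entries of $S^TR=S^T(R-R_0)$ are at most $2^{m+1}$ in absolute value, so $\|S^TR\|\le C_m\sqrt r$. If $\Pi$ is the orthogonal projection onto the range of $R$, it follows that $\|S^T\Pi\|\le C_m$. Thus $Z_0=S^T-S^T\Pi$ annihilates $R$, has entries bounded by $C_m$, and has singular values $(1+o(1))\sqrt r$. Take $Z=(Z_0Z_0^T)^{-1/2}Z_0$. ∎

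The next lemma is an $\ell_1$ version of Gordon's escape theorem.

**Lemma 3.2.** *For every $\varepsilon\in(0,1)$ there is $\gamma=\gamma(\varepsilon)>0$ with the following property. Let $T\subset S^{n-1}$ be compact with $w(T)\le(1-\varepsilon/2)\sqrt k$, and let $G$ be a $k\times n$ standard Gaussian matrix. Then $\min_{z\in T}\|Gz\|_1\ge\gamma k$ with probability tending to $1$ as $k\to\infty$, uniformly in $n$ and $T$.*

*Proof.* Let $g\in\mathbb R^k$ and $h\in\mathbb R^n$ be independent standard Gaussian vectors. Gordon's min–max comparison [9] gives
$$\mathbb P\Big(\min_{z\in T}\|Gz\|_1<a\Big)\le2\,\mathbb P\Big(\min_{z\in T}\max_{u\in B_\infty^k}\big(\langle g,u\rangle+\|u\|_2\langle h,z\rangle\big)\le a\Big).$$
Put $\bar g_i=g_i\mathbf 1_{\{|g_i|\le b\}}$, with $b$ so large that $\mathbb E\bar g_1^2>(1-\varepsilon/8)^2$. With probability tending to $1$, we have $\|\bar g\|_2\ge(1-\varepsilon/8)\sqrt k$ and $\min_T\langle h,z\rangle\ge-(1-\varepsilon/4)\sqrt k$. On this event the choice $u=\bar g/b$ gives a value larger than $\varepsilon k/(16b)$. Take $\gamma=\varepsilon/(16b)$. ∎

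For the moment assume that
$$N=r\kappa,\qquad k=m\kappa,\qquad n=(r-m)\kappa.\tag{1}$$
In the rest of this section, $o(\cdot)$ refers to $\min(r,\kappa)\to\infty$. The parameters $\varepsilon$, $m$ and $t$ are fixed, and all estimates are uniform in the body $K$.

Put $H=R\otimes V_\kappa$ and $Q=Z\otimes\mathrm{Id}_\kappa$. Then $H$ is an $N\times n$ sign matrix with all singular values $(1+o(1))\sqrt N$. The $k\times N$ matrix $Q$ satisfies
$$QH=0,\qquad QQ^T=\mathrm{Id},\qquad\beta:=\max_i\|Qe_i\|_1\le C_m/\sqrt r.\tag{2}$$

**Proposition 3.3.** *Fix $\varepsilon\in(0,1)$ and $t>0$, and let $\gamma$ be as in Lemma 3.2. Let $K\subset\mathbb R^N$ be an origin-symmetric convex body such that*
$$w(K)\le(1-\varepsilon)\sqrt{kN},\qquad\|Qy\|_1\le\gamma tk/2\quad\text{for all }y\in K\cap2\sqrt NB_2^N.\tag{3}$$
*If $r$ and $\kappa$ are large enough, there is an $N\times n$ sign matrix $A$ with $\|Ax\|_K\ge(1-o(1))\|x\|_2$ for all $x$. Its singular values lie between $(1-o(1))\sqrt N$ and $(1+2t+o(1))\sqrt N$.*

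*Proof.* Put
$$\eta=r^{-2/5},\qquad B=(1-\eta)^{-1}(H^TH)^{-1}H^T,\qquad T=BK\cap S^{n-1}.$$
Then $\|B\|=(1+o(1))/\sqrt N$. If $T$ is empty, the conditions below that involve it are void. Otherwise the Sudakov–Fernique inequality gives $w(T)\le\|B\|w(K)\le(1-\varepsilon/2)\sqrt k$.

*Step 1: the Gaussian perturbation.* Let $G$ be a $k\times n$ standard Gaussian matrix. Obtain $\Gamma$ from $G$ by replacing with $0$ every entry of absolute value larger than $r^{1/20}$. Since $N\le rk$, (F4) gives
$$\mathbb E\|G-\Gamma\|\le C\sqrt N\exp(-cr^{1/10})=o(\sqrt k).$$
Use also Lemma 3.2, (F2), and the usual bound for the norm of a Gaussian matrix. We can then fix $G$ so that
$$\|G-\Gamma\|=o(\sqrt k),\quad\|\Gamma\|\le2\sqrt N,\quad\min_{z\in T}\|Gz\|_1\ge\gamma k,\quad\max_{z\in T}\|Gz\|_2=o(\sqrt N).\tag{4}$$
Define
$$U=(1-\eta)H+tQ^T\Gamma,\qquad M=Q-t\Gamma B.$$
The entries of $tQ^T\Gamma$ are at most $t\beta r^{1/20}\le\eta$ in absolute value. Therefore $1-2\eta\le|U_{ij}|\le1$. By (2),
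$$BU=\mathrm{Id},\qquad MU=0,\qquad\|M\|\le1+3t,$$
and
$$\|Ux\|_2^2=(1-\eta)^2\|Hx\|_2^2+t^2\|\Gamma x\|_2^2.$$
In particular, the singular values of $U$ lie in the required range.

*Step 2: rounding.* Let $A$ have independent $\pm1$ entries with $\mathbb EA=U$, and put $W=A-U$. The entries of $W$ have variances at most $4\eta$, and $\eta N\ge N^{3/5}$. By (F4),
$$\mathbb E\|W\|\le Cr^{-1/5}\sqrt N.$$
By (F3), $W$ is $o(1)$-subgaussian. So (F2) gives $\mathbb E\sup_T\|MWz\|_2=o(\sqrt k)$.

We need the same bound for $MWBWz$. Regard $WBW$ as a quadratic polynomial in the entries of $W$. Its square terms form the matrix $(W_{ij}^2B_{ji})_{i,j}$, whose Hilbert–Schmidt norm is at most $4\sqrt n\|B\|\le5$. To the other terms apply the decoupling inequality for independent centered variables [21, §6.1]. If $W'$ is an independent copy of $W$, we get
$$\mathbb E\sup_{z\in T}\|MWBWz\|_2\le5\|M\|+4\,\mathbb E\sup_{z\in T}\|MWBW'z\|_2.$$
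Given $W'$, the set $BW'T$ has radius at most $\|BW'\|$ and width at most $\|BW'\|\sqrt k$. Also $\mathbb E\|BW'\|=o(1)$. By (F2), the right side is $o(\sqrt k)$.

Markov's inequality now allows us to fix $A$ so that
$$\|W\|\le r^{-2/11}\sqrt N,\qquad\sup_{z\in T}\big(\|MWz\|_2+\|MWBWz\|_2\big)=o(\sqrt k).\tag{5}$$
The assertion about the singular values of $A$ follows. We also have $\|BW\|=o(1)$.

*Step 3: the lower estimate.* Suppose that $y=Ax\in K$ and that $z=By$ is a unit vector. Then $z\in T$ and $z=x+BWx$. Hence $\|x\|_2\le2$ and $x=z-BWz+(BW)^2x$. Since $MU=0$,
$$Qy-t\Gamma z=My=MWx=MWz-MWBWz+MW(BW)^2x.$$
By (5), the last term has norm at most $C_tr^{-6/11}\sqrt N=o(\sqrt k)$. Together with (4) and (5), this yields
$$\|Qy-tGz\|_2=o(\sqrt k).\tag{6}$$
In particular $\|Qy\|_2=o(\sqrt N)$.

The ranges of $H$ and $Q^T$ are orthogonal complements, so $y=(1-\eta)Hz+Q^TQy$. Therefore $\|y\|_2\le2\sqrt N$. Now (3), (4) and (6) give
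$$\gamma tk\le t\|Gz\|_1\le\|Qy\|_1+o(k)\le\gamma tk/2+o(k),$$
which is impossible. By homogeneity, every $x$ satisfies
$$\|Ax\|_K\ge\|BAx\|_2\ge(1-\|BW\|)\|x\|_2.\qquad∎$$

*Proof of Theorem 1.2.* We may assume that $\varepsilon\le1/10$, and it is enough to obtain the conclusions with $C\varepsilon$ in place of $\varepsilon$. Put $m=\lceil1/\varepsilon\rceil$. We first treat dimensions of the form (1).

For (a), put
$$\tau=\sqrt{2\log(N/k)},\qquad\lambda=(1-2\varepsilon)\sqrt k/\tau,\qquad K=\sqrt N\,(\lambda B_1^N\cap2B_2^N).$$
Truncate the coordinates of a Gaussian vector at level $\tau$. Since $\mathbb E(|g_1|-\tau)_+^2\le C\tau^{-3}e^{-\tau^2/2}=o(k/N)$, we obtain
$$\frac{w(K)}{\sqrt N}\le\lambda\tau+2\big(N\,\mathbb E(|g_1|-\tau)_+^2\big)^{1/2}=(1-2\varepsilon+o(1))\sqrt k.$$
For $y\in K$ we have $\|Qy\|_1\le\beta\lambda\sqrt N\le C_mk/\tau=o(k)$. Thus Proposition 3.3 applies with $t=\varepsilon$. It gives
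$$\max\Big(\frac{\|Ax\|_1}{\lambda\sqrt N},\frac{\|Ax\|_2}{2\sqrt N}\Big)\ge(1-o(1))\|x\|_2,\qquad\|A\|\le(1+2\varepsilon+o(1))\sqrt N.$$
The second entry of the maximum is at most $\frac23\|x\|_2$. Hence $\|Ax\|_1\ge(1-o(1))\lambda\sqrt N\|x\|_2$. The upper bound follows from $\|Ax\|_1\le\sqrt N\|Ax\|_2$.

For (b), scale $K$ so that $w(K)=(1-\varepsilon)\sqrt{kN}$, and put $K_0=K\cap2\sqrt NB_2^N$. Let $D$ be a diagonal matrix of independent symmetric signs. Comparing signs with Gaussian variables,
$$\mathbb E\sup_{y\in K_0}\|QDy\|_1\le C\,\mathbb E\max_{u\in\{-1,1\}^k}\ \sup_{y\in K_0}\sum_ig_i(Q^Tu)_iy_i.$$
We have $\|Q^Tu\|_\infty\le\beta$. So for fixed $u$ the inner supremum has mean at most $\beta w(K)$, and it is $2\beta\sqrt N$-Lipschitz in $g$. By Gaussian concentration, the right side is at most $C\beta\sqrt{kN}\le C_mk$.

For some $D$, the body $DK$ therefore satisfies (3) with $t=2C_m/\gamma$. This value depends only on $\varepsilon$. If $A$ is the matrix given by Proposition 3.3 for $DK$, then $DA$ proves (b).

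Now let $n,N$ be arbitrary, with $k\to\infty$ and $\delta\to0$. Put
$$\kappa=\lfloor k/(m+1)\rfloor,\quad r=\lfloor N/\kappa\rfloor,\quad N'=r\kappa,\quad k'=m\kappa,\quad n'=N'-k'.$$
Then $r,\kappa\to\infty$, $\;0\le N-N'<\kappa$, $\;n'\ge n$, and $k'/k\to m/(m+1)\ge1-\varepsilon$. Construct an $N'\times n'$ matrix $A'$ as above. In case (b), use the projection of $K$ onto the first $N'$ coordinates, whose width is at most $w(K)$.

Delete $n'-n$ columns and append copies of $N-N'$ different rows. All lower bounds are preserved, and the operator norm grows by a factor of at most $\sqrt2$. The new rows add at most $\sqrt\kappa\|A'\|\|x\|_2=o(N)\|x\|_2$ to the $\ell_1$ norm. This proves (a) and (b) for $k\ge k_0$ and $\delta\le\delta_0$.

It remains to prove (a) for $k<k_0$. Decrease $\delta_0$ so that $2\log(1/\delta_0)\ge k_0$. Then $\sqrt{\delta/(2\log(1/\delta))}\le n^{-1/2}$. As $N\ge1/\delta_0$ may be assumed large, any $n$ columns of $V_N$ will do, because $\|Ax\|_1\ge\|Ax\|_2$. ∎

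## 4. Proof of Theorem 1.1

The lower bounds follow from Corollary 2.1 and Theorem 1.2(a). For the upper bounds we rescale the rows. Let $A$ be a real $N\times n$ matrix whose rows have Euclidean norm at most $1$, and let
$$\lambda=\min_{x\in S^{n-1}}\|Ax\|_1.$$
We may assume that $\lambda>0$. Then $E=A\mathbb R^n$ has codimension $k$.

*Part (i).* We must show that $\lambda^2\le C+Ck/\log(2/\delta)$. We adapt the volumetric argument for widths, see [8]. Put $\ell=\lfloor\lambda^2/16\rfloor$, and assume that $\ell\ge1$. Since $\lambda^2\le N\|A\|_{HS}^2/n\le2N$, we have $\ell\le N/8$.

For every set $S$ of $\ell$ indices, averaging over signs gives a vector $z_S$, equal to $\pm1$ on $S$ and to $0$ elsewhere, with $\|A^Tz_S\|_2\le\sqrt\ell\le\lambda/4$. Since $A^TB_\infty^N\supset\lambda B_2^n$, there is $v_S\in E^\perp$ with $\|v_S-z_S\|_\infty\le1/4$.

In the $\ell_\infty$ norm, the vectors $v_S$ are $1/2$-separated and have norm at most $5/4$. Comparing volumes in $E^\perp$ gives $(N/\ell)^\ell\le\binom N\ell\le6^k$. Hence $\ell\le k$, and so
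$$\log(N/\ell)\ge\max\big(\log8,\log(1/\delta)\big)\ge\tfrac12\log(2/\delta).$$
Thus $\ell\le Ck/\log(2/\delta)$, as required.

*Part (ii).* Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Define
$$I(u)=\varphi\big(\Phi^{-1}(\min(|u|,\tfrac12))\big),\qquad I(0)=0.$$
This function is even, continuous and bounded by $1$. On $(0,\infty)$ it is nondecreasing, concave and continuously differentiable. Moreover,
$$I''\ge-1/I\ \text{ on }(0,\infty)\setminus\{\tfrac12\},\qquad I(u)\sim u\sqrt{2\log(1/u)}\ \text{ as }u\downarrow0.$$
The identity $II''=-1$ on $(0,\frac12)$ also underlies Bobkov's proof of the Gaussian isoperimetric inequality [5]. We need a finite difference version that allows the argument to cross $0$.

**Lemma 4.1.** *For $u>0$ and $v\ge0$,*
$$I(u)-\frac{I(u+v)+I(u-v)}2\le\frac{v^2+\min(v^3/u,\,u^2)}{2I(u)}.$$

*Proof.* For $|s|<u$, concavity and monotonicity give $I(u+s)\ge(1-|s|/u)I(u)$. If $v<u$, Taylor's formula bounds the left side by
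$$\frac1{I(u)}\int_0^v\frac{u(v-s)}{u-s}\,ds\le\frac1{I(u)}\int_0^v\Big(v-s+\frac{sv}u\Big)ds=\frac{v^2+v^3/u}{2I(u)}.$$
The case $v=u$ follows by continuity. For $v>u$, the left side is at most its value at $v=u$, hence at most $u^2/I(u)$. ∎

Put $L=\log(1/\delta)$. The assumptions imply that $L\to\infty$ and $L=o(\log k)$. We must show that $\lambda^2\le(1+o(1))k/(2L)$. If this fails, then for some fixed $\varepsilon\in(0,1/10)$ and along a subsequence,
$$k\|x\|_2^2\le2L(1-3\varepsilon)\|Ax\|_1^2\qquad(x\in\mathbb R^n).\tag{7}$$

*Step 1: an extremal vector.* Put $J(y)=\sum_iI(y_i)$ and
$$\Psi(x)=k\|x\|_2^2+(1-\varepsilon)J(Ax)^2-2L(1-2\varepsilon)\|Ax\|_1^2.$$
By (7),
$$\Psi(x)\le J(Ax)^2-2\varepsilon L\|Ax\|_1^2.\tag{8}$$
Since $J$ is bounded and $A$ is injective, $\Psi$ attains its maximum on $\mathbb R^n$. Let $x$ be a maximizer. Write $y=Ax$ and $J_*=J(y)$.

A vertex $y^0$ of the $n$-dimensional polytope $E\cap\delta B_\infty^N$ has at least $n$ coordinates equal to $\pm\delta$. Therefore
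$$J(y^0)\ge nI(\delta)=(1+o(1))k\sqrt{2L},\qquad\|y^0\|_1\le(1+\delta)k.$$
It follows that $\Psi(x)\ge(\varepsilon-o(1))\,2Lk^2\ge\varepsilon Lk^2$. By (8),
$$J_*\ge k\sqrt{\varepsilon L},\qquad\|y\|_1\le J_*/\sqrt{2\varepsilon L}.\tag{9}$$

*Step 2: a direction.* Let $S=\{i:|y_i|\ge\delta^2\}$. Since $NI(\delta^2)=o(k)$, we have $\sum_{i\in S}I(y_i)=(1-o(1))J_*$. By (9), this sum is much larger than $k$. Consider the vectors $d\in E$ that are supported on $S$ and satisfy
$$\sum_i\operatorname{sgn}(y_i)\,d_i=0.\tag{10}$$
They form a subspace of $\mathbb R^S$ of codimension at most $k+1$. Lemma 2.4, with $\omega_i=I(y_i)$, gives such a vector $d=Az$ and an index $j\in S$ for which
$$d_j=1,\qquad\sigma:=\sum_{i\in S\setminus\{j\}}\frac{d_i^2}{I(y_i)}\le(1+o(1))\frac k{J_*}.\tag{11}$$
The $j$-th row of $A$ has norm at most $1$, so $\|z\|_2\ge1$. By the Cauchy–Schwarz inequality, $\|d\|_1\le1+\sqrt{\sigma J_*}\le2\sqrt k$. By concavity, $I(y_i)/|y_i|\le I(\delta^2)/\delta^2\le C\sqrt L$ on $S$. Hence
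$$\sum_{i\in S\setminus\{j\}}\frac{d_i^2}{|y_i|}\le\frac{C\sqrt L\,k}{J_*}.\tag{12}$$

*Step 3: second differences.* Put $s_1=J_*/k$ and $s_2=J_*/\sqrt{kL}$. For $s\in[s_1,s_2]$ define
$$D_0(s)=J_*-\frac{J(y+sd)+J(y-sd)}2,$$
$$D_1(s)=\frac{\|y+sd\|_1+\|y-sd\|_1}2-\|y\|_1=\sum_i\big(s|d_i|-|y_i|\big)_+.$$
By (9), (10) and the bound on $\|d\|_1$,
$$\|y\|_1\le\|y\pm sd\|_1\le C_\varepsilon J_*/\sqrt L.$$
So the average of the two numbers $\|y\pm sd\|_1^2$ exceeds $\|y\|_1^2$ by at most $C_\varepsilon J_*L^{-1/2}D_1(s)$. By convexity of the square, the average of $J(y\pm sd)^2$ is at least $J_*^2-2J_*D_0(s)$. The average of $\|x\pm sz\|_2^2$ is at least $\|x\|_2^2+s^2$. Since $x$ maximizes $\Psi$, we conclude that
$$ks^2\le2(1-\varepsilon)J_*D_0(s)+C_\varepsilon\sqrt L\,J_*D_1(s).\tag{13}$$

*Step 4: averaging over the step length.* The term $D_1(s)$ comes from coordinates that change sign. It need not be small for a given $s$, but it is small on average over the scales. Put
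$$\Lambda=\log(s_2/s_1)=\tfrac12\log(k/L),\qquad d\nu=\frac{ds}{\Lambda s^3}\ \text{ on }[s_1,s_2].$$
Then $L=o(\Lambda)$ and $\int s^2\,d\nu=1$. For $u>0$ and $a\ge0$,
$$\int_0^\infty(sa-u)_+\frac{ds}{s^3}=\frac{a^2}{2u},\qquad\int_0^\infty\min\Big(\frac{s^3a^3}u,\,u^2\Big)\frac{ds}{s^3}=\frac{3a^2}2.$$
Coordinate $j$ contributes at most $1$ to $D_0(s)$ and at most $s$ to $D_1(s)$. Coordinates outside $S$ contribute nothing. For the others we use Lemma 4.1, (11) and (12). Recalling that $k/J_*=o(1)$, we get
$$\int D_0\,d\nu\le\frac\sigma2\Big(1+\frac3{2\Lambda}\Big)+\frac1{2\Lambda s_1^2}\le(1+o(1))\frac k{2J_*},$$
$$\int D_1\,d\nu\le\frac1{2\Lambda}\sum_{i\in S\setminus\{j\}}\frac{d_i^2}{|y_i|}+\frac1{\Lambda s_1}\le\frac{C\sqrt L\,k}{\Lambda J_*}.$$
Integrating (13) against $\nu$ now gives
$$k\le(1-\varepsilon+o(1))k+C_\varepsilon\frac L\Lambda\,k=(1-\varepsilon+o(1))k,$$
a contradiction. Thus $\lambda^2\le(1+o(1))k/(2L)$. Multiplying the bound for $\lambda$ by $\sqrt n/N$ gives the upper bound in (ii). ∎
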